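# A short convex hull proof for two cardinality constraints with zero lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a feasible system of two cardinality constraints with a common finite domain of real numbers, common upper bounds on the occurrences of each value, and all lower bounds equal to zero. Mourtos (2016) proved that two families of inequalities describe the convex hull of its solutions. We give a short, self-contained proof by induction on the number of variables. The inductive step deletes a shared variable and merges the two values next to it into one, as in a classical argument from majorization theory. The same induction handles any number of such constraints when the variables' sets of constraints form a laminar family.

**Keywords** Global cardinality constraint · Convex hull · Alldifferent system · Majorization

## 1 Motivation

Let $D=\{d_k : k\in K\}$ be a set of real numbers, indexed increasingly by $K=\{0,\dots,|D|-1\}$, and let $l\le u$ be vectors of nonnegative integers. The constraint

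$$cardinality(x,J;l,u),\qquad x_j\in D,\ j\in J,$$

asks that, for each $k\in K$, between $l_k$ and $u_k$ of the variables indexed by $J$ equal $d_k$ (Régin 1996). Its solutions are the systems of restricted representatives of Ford and Fulkerson (1958), here with all sets equal to $D$. Taking $l_k=0$ and $u_k=1$ gives the *alldifferent* constraint.

A linear description of the convex hull of the solutions is the tightest possible relaxation in the original variables. For one alldifferent constraint, such a description was given by Williams and Yan (2001). When every value must be used, it is the description of the permutahedron due to Rado (1952). Appa et al. (2005) studied two alldifferent constraints, and Magos et al. (2012) described the convex hull of alldifferent systems with the so-called inclusion property.

For cardinality constraints, Hooker (2012, Sect. 7.10.1) gave two families of valid inequalities. Mourtos (2016, Theorem 15) showed that they suffice for a feasible system of two constraints with a common domain, common upper bounds and $l=0$. His proof starts from an arbitrary valid inequality and classifies the variables by their coefficients. It then locates the corresponding face through exchange arguments, which occupy three lemmas and two further theorems.

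The closest earlier short proof known to us is that of Di Summa (2015). It treats alldifferent systems with the inclusion property, and repeated values can be viewed as limits of distinct ones. That proof also establishes total dual integrality, which we do not claim. As we recall it, it constructs matching primal and dual solutions greedily for each objective function; we have not checked this description against the full text.

The proof below uses no objective function, dual solution or analysis of faces, and it invokes no earlier polyhedral result. It decomposes a given point of the relaxation directly into solutions.

The basic operation is borrowed. Replacing two consecutive numbers $v_i,v_{i+1}$ by the single number $v_i+v_{i+1}-a$ is the inductive step in the proof by Chan and Li (1983) of Horn's theorem on diagonals of symmetric matrices; see also Carlen and Lieb (2009). Averaging a vector with a copy in which two entries are exchanged is the standard transformation of Hardy et al. (1952). Our contribution is the observation that, for a shared variable, this operation can be performed and undone in both constraints at once.

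Section 2 fixes the notation, Sect. 3 contains the proof, and Sect. 4 discusses the hypotheses.

## 2 The polytope and its inequalities

Let $C=\{1,2\}$ and $J=J_1\cup J_2\neq\emptyset$. We consider the system

$$cardinality(x,J_c;0,u),\ c\in C,\qquad x_j\in D,\ j\in J, \tag{1}$$

and denote by $P_I$ the convex hull of its solutions. Put $N=\sum_{k\in K}u_k$. As in Mourtos (2016), we assume that $|J_c|\le N$ for each $c\in C$, since otherwise (1) has no solution. The sets $J_1,J_2$ are otherwise arbitrary. In particular, $J_2=\emptyset$ gives a single constraint.

Let $v=(v_1,\dots,v_N)$ be the nondecreasing list that contains $u_k$ copies of each $d_k$. Write

$$L_v(s)=v_1+\dots+v_s,\qquad U_v(s)=v_{N-s+1}+\dots+v_N$$

for the sums of its first and last $s$ entries, and put $x(S)=\sum_{j\in S}x_j$. The two families of inequalities are

$$x(S)\ge L_v(|S|),\qquad \emptyset\ne S\subseteq J_c,\ c\in C, \tag{2}$$

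$$x(S)\le U_v(|S|),\qquad \emptyset\ne S\subseteq J_c,\ c\in C. \tag{3}$$

These are inequalities (19) and (20) of Mourtos (2016) for $l=0$. His right-hand sides are $\sum_k p_c(|S|,k)d_k$ and $\sum_k q_c(|S|,k)d_k$. When $l=0$, the recursions defining $p_c(s,k)$ and $q_c(s,k)$ count the copies of $d_k$ among the first and the last $s$ entries of $v$, respectively.

Call a map $\pi:J\to\{1,\dots,N\}$ a *placement* if it is injective on each $J_c$. Let $v^\pi\in\mathbb R^J$ be the vector with coordinates $v_{\pi(j)}$, and define

$$R(v)=\operatorname{conv}\{v^\pi:\pi\text{ is a placement}\},\qquad Q(v)=\{x\in\mathbb R^J: x\text{ satisfies (2) and (3)}\}.$$

Both definitions make sense for any nondecreasing real list with at least $\max_c|J_c|$ entries.

Each $v^\pi$ uses $d_k$ at most $u_k$ times in each $J_c$, so it solves (1). Moreover, in any solution of (1), the variables indexed by a set $S\subseteq J_c$ take the values found at $|S|$ distinct positions of $v$. Their sum therefore satisfies (2) and (3). Hence

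$$R(v)\subseteq P_I\subseteq Q(v). \tag{4}$$

*Example 1* Let $D=\{0,2,6\}$, $u=[2,1,1]$, $J_1=\{1,2,3\}$ and $J_2=\{3,4\}$. Then $v=(0,0,2,6)$. Within each constraint, sums of one, two and three variables are confined to $[0,6]$, $[0,8]$ and $[2,8]$, respectively. Thus $x=(4,1,3,5)$ lies in $Q(v)$.

## 3 A convex hull relaxation

**Theorem 1** (Mourtos 2016, Theorem 15) *For the system (1), in which $l=0$ and $|J_1|,|J_2|\le N$, the polytope $P_I$ is described by (2) and (3).*

The proof needs one fact about merging two entries of a list.

**Lemma 2** *Let $v\in\mathbb R^N$ be nondecreasing, let $v_i\le a\le v_{i+1}$, and put*

$$b=v_i+v_{i+1}-a,\qquad w=(v_1,\dots,v_{i-1},\,b,\,v_{i+2},\dots,v_N)\in\mathbb R^{N-1}.$$

*Then $w$ is nondecreasing and, for $1\le s\le N-1$,*

$$L_w(s)\in\{L_v(s),\ L_v(s+1)-a\},\qquad U_w(s)\in\{U_v(s),\ U_v(s+1)-a\}.$$

*Proof* The list $w$ is nondecreasing because $v_i\le b\le v_{i+1}$. If $s<i$, the first $s$ entries of $w$ are those of $v$. Otherwise they arise from the first $s+1$ entries of $v$ by replacing $v_i,v_{i+1}$ with $b$, which subtracts $a$ from the sum. Reading the lists from the other end gives the claim for $U_w$. □

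*Proof (Theorem 1)* By (4), it suffices to show that $Q(v)\subseteq R(v)$. We prove this for all nondecreasing real lists $v$ simultaneously, by induction on $|J|$. If $|J|=1$, both sets equal $[v_1,v_N]$. Let $|J|\ge2$ and $x\in Q(v)$.

**Case 1** *The sets $J_1$ and $J_2$ are nonempty and disjoint.*

By induction, the restriction of $x$ to each $J_c$ is a convex combination of vectors $v^{\pi_c}$, where $\pi_c$ is injective on $J_c$. Any two such maps $\pi_1,\pi_2$ together form a placement. Multiplying the weights of the two combinations shows that $x\in R(v)$.

**Case 2** *Otherwise, some $t\in J$ belongs to every nonempty $J_c$.*

Some $J_c$ contains $t$ and another index, so $N\ge2$. Since $v_1\le x_t\le v_N$, there are $i<N$ and $\lambda\in[0,1]$ with

$$x_t=\lambda v_i+(1-\lambda)v_{i+1}.$$

Take $b$ and $w$ from Lemma 2 with $a=x_t$, so that

$$b=\lambda v_{i+1}+(1-\lambda)v_i.$$

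Let $x'$ be $x$ without its coordinate $t$. We apply the induction hypothesis to the list $w$ and the sets $J_c\setminus\{t\}$, each of which has at most $N-1$ elements.

For a nonempty $S\subseteq J_c\setminus\{t\}$ of size $s$, inequalities (2) and (3) for $S$ and for $S\cup\{t\}\subseteq J_c$ give

$$\max\{L_v(s),\ L_v(s+1)-x_t\}\ \le\ x(S)\ \le\ \min\{U_v(s),\ U_v(s+1)-x_t\}.$$

By Lemma 2, $L_w(s)\le x(S)\le U_w(s)$. Thus $x'\in Q(w)$, and by induction $x'$ is a convex combination of vectors $w^\sigma$, where each $\sigma$ is a placement of the smaller system. It remains to show that each vector $(x_t,w^\sigma)$, obtained by restoring coordinate $t$, lies in $R(v)$.

In $\sigma$, each variable occupies either the position of $b$ or the position of an entry inherited from $v$. Send the variables of the second kind to the original positions of their entries in $v$. Complete this in two ways:

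- $\pi$ sends $t$ to position $i$, and the variables occupying the position of $b$ to $i+1$;
- $\pi'$ sends $t$ to position $i+1$, and the variables occupying the position of $b$ to $i$.

Both maps are placements, since $t$ is alone in its position and two other variables share a position only if they do so in $\sigma$. The formulas for $x_t$ and $b$ give, coordinate by coordinate,

$$(x_t,w^\sigma)=\lambda\,v^{\pi}+(1-\lambda)\,v^{\pi'}\in R(v).\qquad\square$$

*Example 1 (cont.)* The shared variable is $x_3=3=\frac34\cdot2+\frac14\cdot6$. Merging $2$ and $6$ gives $b=5$ and $w=(0,0,5)$. The remaining constraints are disjoint, and

$$(x_1,x_2,x_4)=(4,1,5)=\tfrac45(5,0,5)+\tfrac15(0,5,5).$$

Restoring $x_3$ and undoing the merge yields

$$x=\tfrac45\Big[\tfrac34(6,0,2,6)+\tfrac14(2,0,6,2)\Big]+\tfrac15\Big[\tfrac34(0,6,2,6)+\tfrac14(0,2,6,2)\Big],$$

a convex combination of four solutions of (1).

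The assumption $|C|=2$ served only to ensure that one of the two cases occurs. For an arbitrary finite $C$, with $J=\bigcup_{c\in C}J_c$, let $C(j)=\{c\in C:j\in J_c\}$. The following extension is of the same kind as the alldifferent results of Magos et al. (2012) and Di Summa (2015). We record it because it needs no new idea.

**Corollary 3** *Consider (1) with any finite $C$, with $l=0$ and $|J_c|\le N$ for all $c\in C$. If any two of the sets $C(j)$, $j\in J$, are nested or disjoint, then $P_I$ is described by (2) and (3).*

*Proof* The hypothesis on the sets $C(j)$ survives the deletion of variables, so the same induction applies. Choose $t$ with $C(t)$ maximal under inclusion. Every $C(j)$ is then contained in $C(t)$ or disjoint from it.

If all are contained in $C(t)$, then $t$ lies in every nonempty $J_c$, and we argue as in Case 2. Otherwise, these two alternatives split $J$ into two nonempty parts such that no $J_c$ meets both, and we argue as in Case 1. □

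## 4 Concluding remarks

The merged list $w$ depends only on $v$ and $x_t$, so a single merge serves every constraint containing $t$. This is the point at which the common domain and common upper bounds are used.

The condition $l=0$ cannot simply be omitted, even for one constraint (Mourtos 2016, Example 4). Nor can the condition on the sets $C(j)$ be omitted from Corollary 3. Take $D=\{0,1,2\}$, $u=[1,1,1]$ and constraints on $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. The point $(0,1,1,0)$ satisfies (2) and (3). It is an extreme point of $Q(v)$, being determined by the tight inequalities

$$x_1\ge0,\qquad x_4\ge0,\qquad x_1+x_2\ge1,\qquad x_3+x_4\ge1.$$

It is not a solution because $x_2=x_3$, and hence $P_I\ne Q(v)$. Complete descriptions for positive lower bounds or for general overlaps are not addressed here.
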